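# A WEAK RECENCY BIAS CAN TRAIN A POSITIONAL ROTARY HEAD INTO NEAR-WORST-CASE EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When rotary frequencies are too close for the training window to separate, some attention logits are small on the window and large beyond it. Whether training selects such logits has been left to experiment. We prove that it does for one content-independent softmax head, trained by cross-entropy to point to the nearest key with probability $\eta$ and to a uniformly random key otherwise. Let the head have $M$ planes, let the window $L$ be at least a large multiple of $M^2$, and let $\eta$ be at most a small multiple of $M^{-4}$. Then, for every spectrum and every soft horizon of at least $8L$, the minimiser of the population loss reaches $\eta$ times the worst-case amplification of the spectrum, up to factors polynomial in $M$. So does every sufficiently accurate near-minimiser. In the same regime, if $r\ge13$ planes have periods above $L$, a lower bound on the loss grows exponentially in $\delta r$ at length $(1+\delta)L$, $\delta\le1$. For RoPE a weaker exponential bound survives small weight decay. The proofs rest on a sum rule that ties the logits beyond the window to the power spectrum of the training residual. Two further results allow strong biases. One covers any spectrum and most small perturbations of any task with full support. The other covers tight clusters with non-resonant carriers as $L\to\infty$; for twin spectra, the learned envelope regains its initial height between $L$ and $4L/3$, however slow the beat.

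## 1 INTRODUCTION

Models with rotary position encoding (RoPE; Su et al., 2024) often collapse on inputs longer than their training length $L$. Anonymous (2027) showed that this can happen when every period is short, and traced it to *beats*, pairs of frequencies that the window cannot separate. Their theory exhibits a logit kernel that is small on the window and large outside it. They stress that this is only a hazard, since training need not choose that kernel. Two of their predictions for trained models failed; in one, larger or longer-trained models collapsed well before the beat said they should. We take up the question this leaves: *does training avoid the dangerous kernels of a spectrum, or does it find them?*

In the model studied here it finds them. We train one positional head on unlimited data whose only structure is a slight preference for the nearest key. Uniform attention is available to the head and is almost as good inside the window. Yet the trained kernel grows outside the window as much as any kernel of its size can, up to a polynomial in the number of planes. That polynomial does not depend on the window, the horizon or the gaps.

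The reason is a conservation law. At a minimum of the loss, the Fourier transform of the residual vanishes at every frequency of the head. Close frequencies merge these zeros into a wide, deep dip. Because rotary kernels are closed under shifts, the power missing in the dip equals, up to a small error, a weighted sum of the logits *beyond* the window. The weights are only as large as the transform inside the dip, so the logits must be huge.

**Scope.** All results concern one softmax head whose logit depends only on the offset, trained on the population loss of the last query. Theorems 1 and 2 need a long window and a weak bias (Assumption A). Theorem 3 drops this assumption but perturbs the task at random. Theorem 4 drops it but takes $L\to\infty$ for two families of spectra. We prove nothing about deep networks and run no experiments.

**Contributions.**

- **The hazard is attained.** Under Assumption A and without weight decay, the trained head matches the worst case of its spectrum up to polynomial factors, whichever optimiser produced it (Theorem 1). In this regime the fixed-kernel hazard is necessary and sufficient for collapse.
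- **Collapse right after the window.** Under Assumption A, a large cluster of frequencies forces exponential growth beyond $L$ (Theorem 2). For RoPE with a fixed fraction of slow planes, $\eta$ of order $M^{-4}$ and no weight decay, collapse comes by length $(1+O(\log M/M))L$. A weaker bound holds with small weight decay and after finitely many gradient steps (Corollary 2).
- **Strong biases.** Most small perturbations of any full-support task realise the hazard (Theorem 3). For tight clusters with non-resonant carriers, the envelopes learned as $L\to\infty$ are polynomials with all their zeros in the window, so the onset no longer depends on the beat period (Theorem 4). Both results are without weight decay.

## 2 RELATED WORK

**Worst cases.** Liu et al. (2024) attribute failure to planes whose period exceeds $L$. Chen et al. (2023) fitted a rotary kernel to random values and observed it explode outside the window; Theorem 3 is a softmax counterpart of that experiment. Anonymous (2027) bound the effect of gaps on a fixed kernel, following work on super-resolution (Moitra, 2015), and Zhang (2026) bounds the growth of sparse Fourier sums outside an interval. Izzo et al. (2025) and Lee (2026) bound how far two transformers that agree on short inputs can differ on long ones. These bounds range over a class of models and do not say which member training selects.

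**Trained heads.** Cheng et al. (2026) show that gradient descent can produce fixed-offset rotary heads. Singh et al. (2026) show that such a head transfers to longer inputs, up to dilution, under an alignment assumption on its learned weights. Han et al. (2026) fit positional kernels by regularised cross-entropy and observe that the fit can miss a kernel that extrapolates. We know of no published result that determines the extrapolation loss of a trained rotary head for an arbitrary spectrum.

**Tools.** Lemma 1 is a discrete form of an inequality of Kós (2008), whose proof uses a construction of Halász. Lemma 4 adapts an argument from the Kreiss matrix theorem (Spijker, 1991). The sign counting in Theorem 4 is the classical one for orthogonal polynomials (Szegő, 1975). In the least-squares limit, our sum rule is a relative of Khrushchev's (2001) formula on the unit circle.

## 3 ROTARY KERNELS, HAZARDS AND TRAINED HEADS

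**Rotary kernels.** A *spectrum* is a set of $M\ge1$ distinct frequencies $\omega_j\in(0,\pi)$. With query and key planes $\hat q_j,\hat k_j\in\mathbb C$, the logit at offset $\Delta$ is the *kernel*

$$p(\Delta)=c_0+\sum_{j=1}^M\mathrm{Re}\big(c_je^{i\omega_j\Delta}\big),\qquad c_j=\hat q_j\overline{\hat k_j}.$$

The real constant $c_0$ does not affect the softmax. Kernels form a shift-invariant real space $V$ of dimension $R=2M+1$, with *nodes* $\Xi=\{0,\pm\omega_j\}$. Write $W_n=\{0,\dots,n-1\}$ and $W=W_L$. Let $\langle q\rangle_n$ be the mean of $q$ on $W_n$, and $\mathrm{osc}_n(q)$ its maximum minus its minimum there.

**Hazard.** For a horizon $N\in\{2,3,\dots,\infty\}$ put $\rho=1-1/N$, so that $\rho^\Delta$ is a soft cutoff at $N$. Define

$$|q|_W=\max_{\Delta\in W}|q(\Delta)|,\qquad |q|_N=\sup_{\Delta\ge0}\rho^\Delta|q(\Delta)|,\qquad H_N=\max_{0\ne q\in V}\frac{|q|_N}{|q|_W}.$$

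The *hazard* $H_N$ is the worst-case amplification. It is finite for $L\ge R$ and depends only on the frequencies, $L$ and $N$.

**Task.** At length $n$ the head must point to a key whose offset is drawn from $\nu_n=(1-\eta)\mathrm{Unif}(W_n)+\eta\delta_0$. Its cross-entropy and its *excess loss* are

$$\ell_n(p)=\log\sum_{\Delta<n}e^{p(\Delta)}-\sum_{\Delta<n}\nu_n(\Delta)p(\Delta),\qquad D_n(p)=\ell_n(p)-\log n.$$

Uniform attention has $D_n=0$ at every length, so a large $D_n$ cannot be blamed on dilution or on a lack of expressivity. The excess loss at horizon $N$ is $\mathcal D_N(p)=\sup_{n\ge1}\rho^nD_n(p)$.

**Trained heads.** For $\lambda\ge0$, a kernel is *$\lambda$-trained* if it minimises either

$$\ell_L+\tfrac\lambda2\sum_{j\ge1}|c_j|^2\qquad\text{or}\qquad \ell_L+\lambda\sum_{j\ge1}|c_j|.$$

For $\lambda>0$ the second form covers every local minimum of $\ell_L+\frac\lambda2\sum_j(|\hat q_j|^2+|\hat k_j|^2)$. Indeed, such a minimum has $|\hat q_j|=|\hat k_j|$, and nearby products have nearby balanced factors. Its coefficients are therefore a local, hence global, minimum of the convex problem.

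We fix $c_0$ so that the attention weights on $W$ are $u\,e^{p(\Delta)}$, where $u=(1-\eta)/L$. The *residual* is $h=\nu_L-ue^p$ on $W$ and zero elsewhere. We write $\hat h(\theta)=\sum_xh(x)e^{-i\theta x}$.

## 4 THEORY: WHAT TRAINING DOES WITH AN UNRESOLVED BEAT

**Scope.** The letter $C$ denotes positive absolute constants. Proposition 1 and Theorems 1 and 2 use the following assumption, where $C_1$ is a sufficiently large absolute constant. Proofs are in Appendix B.

**Assumption A.** $L\ge C_1R^2$ and $0<\eta\le1/(C_1R^4)$.

**Proposition 1 (Sum rule).** *Under Assumption A, let $p$ be $\lambda$-trained. The numbers $\sigma_j=c_j\overline{\hat h(\omega_j)}$ are real and nonnegative, and vanish if $\lambda=0$. For every even, summable $\chi:\mathbb Z\to[-1,1]$ with $\chi_0=1$,*

$$2u\sum_{\Delta\ge L}p(\Delta)\,(\chi*h)(\Delta)=\sum_{\Delta\in W}h(\Delta)\,(\chi*h)(\Delta)-\|h\|_2^2+u\sum_j\sigma_j\big(\hat\chi(\omega_j)-1\big)+\mathrm{err},\tag{1}$$

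*where $|\mathrm{err}|\le C\eta^3R^3$ and $\|h\|_2^2\ge\eta^2/4$.*

Take $\lambda=0$ and a filter $\chi$ that passes only frequencies at which $\hat h$ is tiny. The right side is then close to $-\|h\|_2^2$, while the weights $\chi*h$ on the left are tiny. The next two theorems make two choices of $\chi$.

**Theorem 1 (Training attains the worst case).** *Under Assumption A, let $p$ be $0$-trained. For every spectrum and every horizon $8L\le N\le\infty$,*

$$\frac{\eta H_N}{CR^{7}}\ \le\ |p|_N\ \le\ CR^2\,\eta H_N,\qquad\quad \frac{\eta H_N}{CR^{9}}-2\ \le\ \mathcal D_N(p)\ \le\ CR^2\,\eta H_N.$$

*The same bounds hold for every kernel whose training loss is within $\eta^2/(CR^{16})$ of the minimum.*

For fixed $R$ the hazard can be arbitrarily large, and the trained head follows it all the way. No separation, genericity or sampling noise is assumed. The last sentence makes the result a trade-off that binds every optimiser: when the hazard is large, a head cannot both fit the window accurately and extrapolate.

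**Theorem 2 (A cluster forces early collapse).** *Under Assumption A, let $\theta_1<\dots<\theta_r$ be $r\ge2$ nodes in $[0,\pi)$ with consecutive gaps at least $s>0$. Let $I=[\theta_0-w,\theta_0+w]\subset(0,\pi)$, with $w>0$, have all its points within $r/(2L)$ of each of these nodes. Let $p$ be $\lambda$-trained, where either $\lambda=0$, or $I$ contains no node and*

$$\lambda\le\eta^2e^{-4r}\min\{1,Ls\}^{2r-2}.$$

*Then for every integer $1\le n\le L$,*

$$D_{L+n}(p)\ \ge\ \frac{\eta}{CR^3}\exp\Big(\min\Big\{\frac r3,\frac{wn}7\Big\}\Big)-2.$$

**Beyond weak biases.** The next result allows any task with full support, including one that is almost deterministic. It uses the constant $\kappa=C_0R^2$ of Lemma 1.

**Theorem 3 (Most tasks realise the hazard).** *Let $L\ge R$ and $\tau>0$, and let $\nu^0$ be any distribution on $W$ with $\nu^0>\tau/L$ everywhere. Draw $\varphi$ uniformly from the ball $\{\varphi\in V:\langle\varphi\rangle_L=0,\ \langle\varphi^2\rangle_L\le\tau^2/\kappa\}$. Then $\nu=\nu^0+\varphi/L$ is a distribution within $\tau/L$ of $\nu^0$ at each offset. Let $p$ minimise the cross-entropy for $\nu$ on $W$. For every $n\ge L$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

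$$\mathrm{osc}_n(p)\ \ge\ \frac{\gamma\tau}{CR^4}\ \max_{q\in V\text{ nonconstant}}\frac{\mathrm{osc}_n(q)}{\mathrm{osc}_L(q)}.$$

*The cross-entropy of $p$ on any test distribution on $W_n$ that is bounded below by $\tau/n$ is at least $\tau\,\mathrm{osc}_n(p)/(4\kappa)$.*

Theorem 3 says nothing about a particular task, and its perturbation reaches far offsets. For the unperturbed recency task with a strong bias, we describe the trained kernel in a limit.

**Theorem 4 (Learned envelopes have all their zeros in the window).** *Fix $M$ and any $\eta\in(0,1)$. Let $L\to\infty$, with a spectrum that depends on $L$, and let $p$ be $0$-trained. Suppose that carriers $\alpha_1,\dots,\alpha_J$, also depending on $L$, satisfy $L\cdot\mathrm{dist}(k\cdot\alpha,2\pi\mathbb Z)\to\infty$ for every nonzero $k\in\mathbb Z^J$. Suppose one of the following holds, with fixed group sizes.*

*(a) There are $r_0\ge1$ planes with $L\omega_j\to0$, and the remaining frequencies are the carriers.*

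*(b) The planes form $J$ groups, and group $a$ has $r_a\ge1$ frequencies within $o(1/L)$ of $\alpha_a$.*

*Then there are real polynomials $A_0,\dots,A_J$, depending only on $\eta$ and the group sizes, such that, uniformly for $\Delta/L$ bounded,*

$$p(\Delta)=\mathrm{const}+A_0(\Delta/L)+\sum_{a=1}^JA_a(\Delta/L)\cos(\alpha_a\Delta)+o(1).$$

*In (a), $A_0$ has degree $2r_0$ and the others are constant. In (b), $A_0=0$ and $A_a$ has degree $r_a-1$. Each nonconstant envelope $A$ has $A(0)>0$ and all its zeros in $(0,1)$, so $|A(t)|>A(0)(t-1)^{\deg A}$ for $t\ge1$. If every group in (b) is a pair, all the envelopes equal $A(0)(1-t/t_0)$ with $1/2<t_0<2/3$.*

Every nonconstant envelope therefore exceeds its initial height by offset $2L$. In (a) the degree is even, so far keys attract attention.

## 5 CONSEQUENCES

### 5.1 Q1: WHICH SPECTRA COLLAPSE

**Corollary 1.** *Under Assumption A, let $p$ be $0$-trained.*

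*(i) If the nodes are at least $4\pi/L$ apart on the circle, then $D_n(p)\le C\eta R^{5/2}$ at every length $n$.*

*(ii) If two frequencies differ by $2\pi\varepsilon$, then $\mathcal D_N(p)\ge\eta N/(CR^9L)-2$ whenever $8L\le N\le1/(2\varepsilon)$.*

Resolved spectra are safe. One sufficiently slow beat breaks the trained head, whatever the other planes are, and it does so at a horizon that does not depend on the beat period.

### 5.2 Q2: HOW SOON ROPE COLLAPSES

**Corollary 2.** *Under Assumption A, suppose that at least $r\ge13$ planes have periods above $L$, and let $1\le n\le L$.*

*(i) For any such spectrum, the $0$-trained kernel has $D_{L+n}\ge\frac{\eta}{CR^3}\exp\big(\frac{rn}{35L}\big)-2$.*

*(ii) For RoPE, $\omega_j=b^{-(j-1)/M}$ with $b>1$, put $\beta=M/\ln b$. If*

$$0<\lambda\le\eta^2\exp\big(-2r^2/\beta-2r\ln(\beta+1)-4r\big),$$

*then every $\lambda$-trained kernel has*

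$$D_{L+n}\ \ge\ \frac{\eta}{CR^3}\exp\Big(\frac{rn}{70(\beta+2)L}\Big)-2.$$

*With the quadratic penalty, gradient descent on $(c_j)$ from zero with step $1/(M+\lambda)$ satisfies this bound, with $3$ in place of $2$, after $C(M/\lambda)\log(M/\lambda)$ steps.*

Take $\eta=1/(C_1R^4)$ and let $M\to\infty$ with a fixed fraction of the planes slow, as when $b$ is a fixed power of $L$ greater than one. By (i), the excess loss passes $M$ by length $(1+O(\log M/M))L$.

Suppose also that $\beta$ stays between two positive constants, and fix $\delta\in(0,1]$. Then (ii), with $r$ of order $\delta^{-1}\log M$, gives the same loss by length $(1+\delta)L$. The inverse weight decay and the number of steps this needs are both $\exp(O(\delta^{-2}\log^2M))$.

### 5.3 Q3: WHY THE ONSET CAN PRECEDE THE BEAT

For twin spectra with $L=512$ and beat period $2048$, Anonymous (2027) predicted failure only after position $1024$. Their larger model failed near $800$ and their longer-trained model near $700$.

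Theorem 4 offers a mechanism. At convergence the head uses each pair as a linear ramp whose slope is set by the window. The envelope regains its initial height at $2t_0L\in(L,4L/3)$, which for $L=512$ lies between $512$ and $683$. Their models have several layers and $\varepsilon L=1/4$, so the agreement in direction is not a test of the theorem.

## 6 DISCUSSION AND CONCLUSION

**What changes.** A worst-case bound leaves open the hope that natural data and enough training will select a benign kernel. For the head studied here, unlimited data and accurate optimisation select a nearly worst kernel. A beat that the window barely sees is harmless only while the optimiser has not yet exploited it.

**Limitations.** The head has no content dependence, and the deterministic task $\eta=1$ is not covered. Under Assumption A the logits inside the window are $O(R^{-2})$, and we do not know whether Theorem 1 holds for every spectrum at constant $\eta$. The powers of $R$ are not optimised, so the bounds should be read asymptotically. The unregularised minimiser can have very large coefficients. With weight decay we prove only a sufficient condition for collapse, and we do not describe brief training.

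**Conclusion.** For a positional softmax head trained to convergence on a weak recency bias in a long window, the frequency list determines the extrapolation loss up to polynomial factors and an additive constant. The quantity that determines it is the fixed-kernel hazard.

## REFERENCES

Anonymous. Beats and aliases can break rotary length extrapolation. Under review at ICLR, 2027.

P. Borwein and T. Erdélyi. Sharp extensions of Bernstein's inequality to rational spaces. *Mathematika*, 43:413–423, 1996.

S. Chen, S. Wong, L. Chen, and Y. Tian. Extending context window of large language models via positional interpolation. arXiv:2306.15595, 2023.

Y. Cheng, F. Zhang, Y. Hou, C. Du, C. Du, T. Pang, A. Sun, and Z. Yang. Demystifying the slash pattern in attention: The role of RoPE. arXiv:2601.08297, 2026.

J. Han, Y. Chai, and J. Wang. A positional realizability theory of length generalization in single-head attention. arXiv:2610.41218, 2026.

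Z. Izzo, E. Nichani, and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.

S. Khrushchev. Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$. *Journal of Approximation Theory*, 108:161–248, 2001.

G. Kós. Two Turán type inequalities. *Acta Mathematica Hungarica*, 119:219–226, 2008.

B. Lee. Testing rates for rotary transformers. arXiv:2612.44736, 2026.

X. Liu, H. Yan, C. An, X. Qiu, and D. Lin. Scaling laws of RoPE-based extrapolation. In *ICLR*, 2024.

A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *STOC*, 2015.

S. Singh, A. Mishra, and S. Raut. Relative positions generalize, absolute positions memorize: An implicit-bias account of length generalization in attention. arXiv:2607.18759, 2026.

M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 31:551–555, 1991.

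J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, and Y. Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501, 2026.

## A NOTATION

| symbol | meaning |
|---|---|
| $M$, $R=2M+1$, $V$ | number of planes, number of nodes, space of kernels |
| $L$, $W$; $N$, $\rho$ | training length and window; horizon and discount $1-1/N$ |
| $\eta$, $u$ | recency bias; $(1-\eta)/L$ |
| $H_N$; $D_n$, $\mathcal D_N$ | hazard; excess loss at a length and at a horizon |
| $h$, $\sigma_j$ | training residual; $c_j\overline{\hat h(\omega_j)}$ |
| $\kappa=C_0R^2$ | constant of Lemma 1 |
| $T_q$, $\mathfrak m(q)$ | generating function of $q$; its maximum modulus on the circle of radius $\rho$ |

## B PROOFS

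The constants $C$ below do not depend on $C_1$. We take $C_1$ large enough that Assumption A implies $L\ge128\kappa$ and $\eta\kappa\le1/4$.

**Lemma 1 (No sharp peaks).** *There is an absolute $C_0\ge4$ such that, with $\kappa=C_0R^2$, all $q\in V$ and $n\ge1$ satisfy $\max_{W_n}q^2\le\kappa\langle q^2\rangle_n$. Hence also $\max_{W_n}|q|\le\kappa\langle|q|\rangle_n$.*

*Proof.* The case $n<4R^2$ is trivial. Otherwise let $d=\lfloor n/(2R)\rfloor\ge2R$ and

$$F(\theta)=1-\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^2=\frac1{d^2}\sum_{0\le j,k<d}\big(1-\cos(j-k)\theta\big).$$

Then $0\le F\le1$ and $F(0)=0$. The second form gives $F\ge d^2\theta^2/C$ for $|\theta|\le2\pi/d$. The first gives $1-F\le\pi^2/(d\theta)^2\le1/4$ on the rest of $[-\pi,\pi]$. So the mean of $\log F$ is at least $-C/d$.

By the Fejér–Riesz theorem, $F=|Q(e^{i\theta})|^2$ for a polynomial $Q$ of degree below $d$ with no zeros in the open disc. By Jensen's formula, $|Q(0)|^2\ge e^{-C/d}$. The polynomial

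$$\prod_{\xi\in\Xi}\frac{Q(ze^{-i\xi})}{Q(0)}=1+\sum_{1\le k<n/2}a_kz^k$$

vanishes at every $e^{i\xi}$, and Parseval's identity gives $\sum|a_k|^2\le e^{CR/d}-1\le CR^2/n$. Since $\Xi=-\Xi$, we have $q(x)=-\sum_ka_kq(x\pm k)$ for either sign. For $x\in W_n$ one of the two signs keeps all arguments in $W_n$. Apply Cauchy–Schwarz. □

**Lemma 2 (Loss and oscillation).** *Let $q\in V$. If $\eta\kappa\le1/4$, then $\mathrm{osc}_n(q)/(8\kappa)-1\le D_n(q)\le\mathrm{osc}_n(q)$. For any distribution $\nu\ge\tau/n$ on $W_n$, the cross-entropy of $q$ is at least $\tau\,\mathrm{osc}_n(q)/(4\kappa)$.*

*Proof.* The upper bound is immediate. Subtract a constant so that $\langle q\rangle_n=0$, and let $Y=\langle|q|\rangle_n=2\langle q_+\rangle_n$. By Lemma 1, $|q|\le\kappa Y$ on $W_n$, so $\mathrm{osc}_n(q)\le2\kappa Y$. Jensen's inequality gives

$$e^{Y/2}\le\langle e^{q_+}\rangle_n\le\langle e^q\rangle_n+1\le2\langle e^q\rangle_n.$$

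Hence $D_n(q)=\log\langle e^q\rangle_n-\eta q(0)\ge Y/2-\log2-\eta\kappa Y\ge Y/4-1$. For the last claim, the cross-entropy is at least $\sum\nu\cdot(\max q-q)\ge\tau\max q\ge\tau Y/2$. □

**Lemma 3 (Inside the window).** *Under Assumption A, let $p$ be $\lambda$-trained and put $E=e^p-1-p$. Then $\sigma_j\ge0$ and*

$$\sum_xh(x)p(x+k)=\sum_j\sigma_j\cos(\omega_jk)\qquad(k\in\mathbb Z).\tag{2}$$

*Moreover*

$$|p|_W\le4\eta\kappa\le1,\quad \sum_j\sigma_j\le4\eta^2\kappa,\quad u\sum_WE\le8\eta^2\kappa,\quad \|h\|_2\ge\frac\eta2,\quad \|h\|_1\le7\eta\sqrt\kappa.$$

*If $\lambda\le1$, then $|\hat h|\le\sqrt\lambda$ at every node. If $\lambda=0$, then $p(0)\ge\eta/2$.*

*Proof.* We have $\hat h(0)=0$, because $h$ is a difference of distributions. For the quadratic penalty, optimality reads $\hat h(\omega_j)=\lambda c_j$. For the other penalty it reads $|\hat h(\omega_j)|\le\lambda$, with $\hat h(\omega_j)=\lambda c_j/|c_j|$ when $c_j\neq0$. In both cases $\sigma_j\ge0$, and expanding $p$ gives (2).

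On $W$ we have $h=\eta\delta_0-u(e^p-1)$, so (2) at $k=0$ becomes

$$u\sum_Wp(e^p-1)+\sum_j\sigma_j=\eta\,p(0).\tag{3}$$

Let $S=|p|_W$. Since $p(e^p-1)\ge p^2/(1+S)$, Lemma 1 and (3) give $S/(1+S)\le2\eta\kappa\le1/2$. Thus $S\le4\eta\kappa\le1$. Now (3) gives $\sum\sigma_j\le4\eta^2\kappa$ and $u\sum_Wp^2\le8\eta^2\kappa$.

For $|p|\le1$ we have $0\le E\le p^2$ and $|e^p-1|\le2|p|$. Therefore

$$\|h-\eta\delta_0\|_2^2\le32\eta^2\kappa/L\le\eta^2/4,\qquad\|h-\eta\delta_0\|_1\le6\eta\sqrt\kappa,$$

which gives the bounds on $h$. At a node $\pm\omega_j$, either $|\hat h|^2=\lambda\sigma_j\le\lambda$ or $|\hat h|\le\lambda$. Finally $u\sum_W(e^p-1)=\eta$, so (3) and Cauchy–Schwarz give $\eta p(0)\ge\frac u2\sum_W(e^p-1)^2\ge\eta^2/2$. □

**Proof of Proposition 1.** For $1\le y<L$ we have $up(y)=-h(y)-uE(y)$. Fix $k\ge1$, multiply (2) by $u$, and split the sum at $y=x+k=L$:

$$u\sum_{y\ge L}p(y)h(y-k)=\sum_{y\in W}h(y)h(y-k)+u\sum_j\sigma_j\cos(\omega_jk)+u\sum_{y\in W}E(y)h(y-k).$$

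Multiply by $2\chi_k$ and sum over $k\ge1$. For $y\ge L$, only these $k$ contribute to $(\chi*h)(y)$. The first two terms on the right are even in $k$, so their sums equal the sums over all $k\in\mathbb Z$ less the terms at $k=0$. This is (1), with $|\mathrm{err}|\le2\|h\|_1u\sum_WE\le112\,\eta^3\kappa^{3/2}$. The other claims are in Lemma 3. □

**Lemma 4 (Generating functions).** *Let $2\kappa\le N<\infty$. For $q\in V$ put $T_q(z)=\sum_{y\ge0}q(y)z^y$ and $\mathfrak m(q)=\max_{|z|=\rho}|T_q(z)|$. Then $|T_q'|\le4RN\,\mathfrak m(q)$ on $|z|\le\rho$, and*

$$\frac{|q|_N}{CR^3}\le\frac{\mathfrak m(q)}N\le CR^2|q|_N.$$

*Proof.* We use Bernstein's inequality for rational functions (Borwein & Erdélyi, 1996). It states that if $F(z)=P(z)/\prod_{j=1}^R(z-a_j)$ with $\deg P\le R$ and $|a_j|>1$, then on the unit circle

$$|F'(z)|\le\max_{|\zeta|=1}|F(\zeta)|\cdot\sum_j\frac{|a_j|^2-1}{|z-a_j|^2}.$$

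Apply it to $F(z)=T_q(\rho z)$, for which $|a_j|=1/\rho$, and write $\mathfrak m=\mathfrak m(q)$. Each summand is a Poisson kernel, with mean $1$ and maximum at most $2N$. So $|F'|\le2RN\mathfrak m$, and the maximum principle gives the first claim. Also the mean of $|F'|$ is at most $R\mathfrak m$, so its coefficients satisfy

$$\rho^y|q(y)|\le R\mathfrak m/y\qquad(y\ge1).\tag{4}$$

Let $S=\max_{W_N}|q|$ and $y_0=\lfloor N/(2\kappa)\rfloor\ge N/(4\kappa)$. Lemma 1, (4) and $\rho^N\ge1/4$ give

$$S^2\le\frac\kappa N\Big(y_0S^2+\frac{32R^2\mathfrak m^2}{y_0}\Big).$$

Hence $S\le16\kappa R\mathfrak m/N$. With (4) for $y\ge N$, this proves the left inequality.

For the right one, $|F|\ge\mathfrak m/2$ on an arc of length $1/(2RN)$. By Parseval's identity and (4), every integer $n\ge1$ satisfies

$$\frac{\mathfrak m^2}{16\pi RN}\le\sum_{y\ge0}\rho^{2y}q(y)^2\le n|q|_N^2+\frac{2R^2\mathfrak m^2}n.$$

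Take $n=202R^3N$ and absorb the last term. □

**Proof of Theorem 1.** The upper bound is $|p|_N\le H_N|p|_W\le4\eta\kappa H_N$. For the lower bound we may take $N$ finite, since $|p|_N$ and $H_N$ increase to their values at $N=\infty$. Let $K$ be a large absolute constant. If $H_N\le KR^7$, the bound follows from $p(0)\ge\eta/2$. So assume $H_N>KR^7$.

*Step 1: a hazardous kernel locates a dip.* Choose $q\in V$ with $|q|_W=1$ and $|q|_N=H_N$. By Lemma 4,

$$\mathfrak m:=\mathfrak m(q)\ge\frac{NH_N}{CR^3}\ge\frac{KR^4L}C.\tag{5}$$

Choose $z_1$ with $|z_1|=\rho$ and $|T_q(z_1)|=\mathfrak m$. Put $\delta=1/(8R)$, and let $z_2$ lie on the same ray with $|z_2|=\rho-\delta/N$. Lemma 4 gives $|T_q(z_2)|\ge\mathfrak m/2$. Write $T_q^+(z)=\sum_{y\ge L}q(y)z^y$. Then $|T_q^+(z_i)|\ge\mathfrak m/2-L\ge\mathfrak m/4$ for $i=1,2$.

For $0<|z|<1$ define

$$g_z(y)=\sum_{0\le x\le y}h(x)z^{y-x},\qquad h^*(z)=\sum_xh(x)z^{-x}.$$

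Then $|g_z|\le\|h\|_1$, and $g_z(y)=h^*(z)z^y$ for $y\ge L$. Since $\hat h$ vanishes at all nodes, $\sum_xh(x)q(x+k)=0$ for every $k$. Multiplying by $z^k$ and summing over $k\ge0$ gives $\sum_yq(y)g_z(y)=0$. Hence $|h^*(z)T_q^+(z)|\le L\|h\|_1$, and

$$|h^*(z_i)|\le\frac{C\eta RL}{\mathfrak m}\le\frac{C\eta}{KR^3}\qquad(i=1,2).\tag{6}$$

*Step 2: the sum rule at these points.* Take $\chi_k=\mathrm{Re}\,z^{|k|}$. For $y\ge L$ we have $(\chi*h)(y)=\mathrm{Re}\,g_z(y)$. From $g_z(y)=h(y)+zg_z(y-1)$,

$$\sum_yh(y)(\chi*h)(y)=2\,\mathrm{Re}\sum_yh(y)g_z(y)-\|h\|_2^2=(1-|z|^2)\sum_{y\ge0}|g_z(y)|^2.$$

Put $\Phi(z)=(1-|z|^2)\sum_{y\in W}|g_z(y)|^2$. Then (1) becomes

$$2u\,\mathrm{Re}\big(h^*(z)T_p^+(z)\big)=\Phi(z)-\|h\|_2^2+|h^*(z)|^2|z|^{2L}+\mathrm{err}.\tag{7}$$

*Step 3: the right side cannot be small at both points.* Let $U$ be the right shift on $\ell^2(W)$, so that $\|U\|\le1$ and $U^L=0$. On $W$ we have $g_z=(1-zU)^{-1}h$, and therefore

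$$g_{z_2}-g_{z_1}=(z_2-z_1)(1-z_2U)^{-1}Ug_{z_1}.$$

The norm of this difference in $\ell^2(W)$ is at most $\delta L/N\le\delta/8$ times that of $g_{z_1}$. Also $1-|z_2|^2\ge(1+\delta)(1-\delta/N)(1-|z_1|^2)$. Thus

$$\Phi(z_2)\ge(1+\delta)(1-\delta/N)(1-\delta/8)^2\,\Phi(z_1)\ge(1+\delta/2)\,\Phi(z_1).$$

So at one point $z\in\{z_1,z_2\}$,

$$\big|\Phi(z)-\|h\|_2^2\big|\ge\frac\delta5\|h\|_2^2\ge\frac{\eta^2}{160R}.$$

For large $K$ and $C_1$, the last two terms of (7) are each at most $\eta^2/(640R)$ in absolute value, by (6) and Assumption A. Then (7) and (6) give $|T_p^+(z)|\ge\eta\mathfrak m/(CR^2)$.

The remaining part of $T_p(z)$ is at most $4\eta\kappa L$. By (5), this is at most half of the last bound when $K$ is large. The maximum principle gives $\mathfrak m(p)\ge\eta\mathfrak m/(CR^2)$. Lemma 4 and (5) now yield $|p|_N\ge\eta H_N/(CR^7)$.

*Step 4: near-minimisers.* Let $p+d$ be another normalised kernel, and put $\mu=ue^p\ge1/(6L)$ on $W$. Then $\sum\mu e^d=1$ and $\sum hd=0$, so by Lemma 1

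$$\ell_L(p+d)-\ell_L(p)=\sum_W\mu\,(e^d-1-d)\ge\frac{\langle d^2\rangle_L}{12(1+|d|_W)}\ge\frac{|d|_W^2}{12\kappa(1+|d|_W)}.$$

If the left side is at most $\eta^2/(C'R^{16})$ with $C'$ large, then $|d|_W\le C\eta/(\sqrt{C'}R^7)$. So $|d|_N\le H_N|d|_W$ is at most half of the lower bound on $|p|_N$, and both bounds pass to $p+d$.

*Step 5: the loss.* Let $p$ now denote either kernel, so that $|p(0)|\le2$. Lemma 2 gives $\rho^nD_n(p)\le2|p|_N$. With $n=y+1$ it also gives $\rho^nD_n(p)\ge\rho^y|p(y)|/(16\kappa)-2$. Take suprema. □

**Proof of Theorem 2.** Put $B=\exp(\min\{r/3,wn/7\})$ and let $K$ be a large absolute constant. If $B<KR^2$, the claim follows from $D_{L+n}\ge-1$. Assume $B\ge KR^2$, which also ensures $wn\ge24$.

*The dip.* The function $F(\theta)=e^{i\theta(L-1)/2}\hat h(\theta)$ has $|F^{(r)}|\le(L/2)^r\|h\|_1$. Interpolate it at $\theta_1,\dots,\theta_r$. By the Hermite–Genocchi formula, the remainder on $I$ is at most

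$$\|h\|_1\frac{(r/4)^r}{r!}\le\|h\|_1e^{-r/3}.$$

Since $|F(\theta_i)|\le\sqrt\lambda$, the Lagrange interpolant is bounded on $I$ by

$$\sqrt\lambda\sum_{i=1}^r\frac{(r/(2L))^{r-1}}{s^{r-1}(i-1)!\,(r-i)!}=\frac{\sqrt\lambda\;r^{r-1}}{(Ls)^{r-1}(r-1)!}\le\frac{\sqrt\lambda\,e^r}{(Ls)^{r-1}}\le\eta e^{-r}.$$

Hence $|\hat h|\le C\eta R/B$ on $I\cup-I$.

*The filter.* Let $a=\lceil e\pi/w\rceil\le12/w$ and $m=\lfloor n/a\rfloor\ge1$. Convolve $m$ uniform distributions on $\{0,\dots,a-1\}$ with $m$ reflected copies, and rescale the result $v$ so that $v_0=1$. Then $v$ is even and supported in $[-n,n]$, and

$$\hat v(\theta)=\Big(\sum_kv_k\Big)\Big(\frac{\sin(a\theta/2)}{a\sin(\theta/2)}\Big)^{2m}\ge0.$$

In particular $0\le v\le1$, and $\hat v$ has mean $1$. For $w\le|\theta|\le\pi$,

$$\hat v(\theta)\le3n\,e^{-2m}(w/\theta)^2\le Cn\,e^{-wn/6}(w/\theta)^2.$$

On that range, therefore, $\hat v\le Cn/B$, and the integral of $\hat v$ is at most $C/B$. Take $\chi_k=v_k\cos(\theta_0k)$. Fourier inversion gives

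$$\|\chi*h\|_\infty\le\frac1{2\pi}\int_{-\pi}^\pi|\hat h|\,\hat\chi\le\frac{C\eta R}B.$$

*The sum rule.* The first term on the right of (1) is at most $C\eta^2R^2/B$. The term with the $\sigma_j$ vanishes if $\lambda=0$. Otherwise no node lies in $I\cup-I$, so that term is at most $u\cdot4\eta^2\kappa\cdot Cn/B\le C\eta^2R^2/B$. For large $K$ and $C_1$, the right side of (1) is thus at most $-\eta^2/8$.

The left side involves only the offsets $L\le\Delta<L+n$, and $un\le1$. So one of these offsets has $|p(\Delta)|\ge\eta B/(CR)$. Since $|p(0)|\le1$, Lemma 2 completes the proof. □

**Proof of Theorem 3.** Lemma 1 gives $|\varphi|_W\le\tau$, so $\nu$ is a distribution with full support and the minimiser exists. Let $\mathbf e(\Delta)\in\mathbb R^{2M}$ list a basis of the kernels with mean zero on $W$, orthonormal for the mean on $W$. Write $\varphi=\xi\cdot\mathbf e$ and $p-\langle p\rangle_L=a\cdot\mathbf e$. With $\Lambda(a)=\log\sum_We^{a\cdot\mathbf e}$, optimality reads

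$$\nabla\Lambda(a)=\sum_W\nu^0\mathbf e+\xi.$$

The Hessian of $\Lambda$ is a positive definite covariance matrix, and it is at most $\kappa$ times the identity by Lemma 1. So $\xi\mapsto a$ is smooth, with a symmetric Jacobian that is at least $1/\kappa$ times the identity.

Let $A$ be the maximum ratio in the theorem. An extremal $q$ with $\mathrm{osc}_L(q)=1$ and $\langle q\rangle_L=0$ has $\langle q^2\rangle_L\le1$, and $|q(x)|\ge A/2$ for some $x\in W_n$. Hence $\|\mathbf e(x)\|_2\ge A/2$.

Along each line in the direction $\mathbf e(x)$, the function $\xi\mapsto a\cdot\mathbf e(x)$ increases with slope at least $A/(2\kappa)$. The set where its absolute value is at most $t$ therefore meets each such line in length at most $4\kappa t/A$. The ball of $\xi$ has radius $\tau/\sqrt\kappa$, so the ratio of its central section to its volume is at most $\sqrt{2M\kappa}/\tau$. By Fubini's theorem,

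$$\Pr\big(|p(x)-\langle p\rangle_L|\le t\big)\le\frac{CR^4t}{\tau A}.$$

Choose $t$ so that the right side is $\gamma$, and use $\mathrm{osc}_n(p)\ge|p(x)-\langle p\rangle_L|$. The claim about cross-entropy is Lemma 2. □

**Proof of Theorem 4.** *The limit problem.* Take $k+1$ nodes within $o(1/L)$ of a point $\alpha$. By the Hermite–Genocchi formula, $k!(iL)^{-k}$ times the divided difference of $\omega\mapsto e^{i\omega\Delta}$ at these nodes is $(\Delta/L)^ke^{i\alpha\Delta}+o(1)$, uniformly for $\Delta/L$ bounded. Apply this at each carrier and at $0$. The cluster at $0$ has $2r_0+1$ nodes in (a) and one node in (b).

Taking real and imaginary parts gives $R$ kernels whose combinations are $P(\Delta/L,\alpha\Delta)+o(1)$, where

$$P(t,\theta)=A_0(t)+\sum_a\mathrm{Re}\big(A_a(t)e^{i\theta_a}\big).$$

Here $A_0$ is real, the other $A_a$ are complex, and the degrees are at most those in the theorem, with $A_0$ a constant in (b). By Weyl's criterion and the condition on the carriers, the points $(\Delta/L,\alpha\Delta)$, $\Delta\in W$, equidistribute in $[0,1]\times(\mathbb R/2\pi\mathbb Z)^J$. In particular the $R$ kernels form a basis of $V$ for large $L$.

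The normalised $p$ minimises $(1-\eta)\langle e^p-p\rangle_L-\eta p(0)$ over $V$, because minimising this over $c_0$ returns $\ell_L$ up to a constant. As functions of the coefficients, these convex objectives converge pointwise to

$$(1-\eta)\int_0^1\Big(e^{A_0}\prod_aI_0(|A_a|)-A_0\Big)dt-\eta P(0,0),$$

where $I_k$ is the modified Bessel function. The limit is strictly convex. It tends to infinity along every ray: exponentially if $P$ is positive somewhere, and at least linearly if $P\le0$. So the minimisers converge to its unique minimiser. By symmetry under conjugation, all $A_a$ are real.

*Zeros.* In (a), put $A=A_0+\sum_a\log I_0(A_a)$, $F=e^A-1$ and $d=2r_0$; this $A$ is the $A_0$ of the statement. In (b), fix $a$ and put $A=A_a$, $F=e^{A_0}I_1(A_a)\prod_{a'\ne a}I_0(A_{a'})$ and $d=r_a-1$; the constant $A_0$ is absorbed in the statement. In both cases $F$ has the sign of $A$, and optimality reads

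$$(1-\eta)\int_0^1qF\,dt=\eta\,q(0)\qquad\text{for all polynomials }q\text{ of degree at most }d.$$

Taking $q=1$ shows $A\ne0$. Taking $q=A$ then shows $A(0)>0$. If $A$ changed sign at fewer than $d$ points $t_i\in(0,1)$, then $q=t\prod_i(t-t_i)$ would make the left side nonzero and the right side zero. Hence $A(t)=A(0)\prod_{i=1}^d(1-t/t_i)$ with all $t_i\in(0,1)$.

*Pairs.* By uniqueness and symmetry, all envelopes equal $A(0)(1-t/t_0)$. The function $I_1(x)I_0(x)^{J-1}/x$ is positive and strictly increasing in $|x|$. So $q=t$ gives

$$\int_0^1t\,(t_0-t)\,\psi(|t-t_0|)\,dt=0$$

for a positive, strictly increasing $\psi$. Two points $t_0\pm x$ of $[0,1]$ contribute $-2x^2\psi(x)$ together. If $t_0\le1/2$, the unpaired points also contribute negatively, which is impossible. Thus $t_0>1/2$.

The paired points now have $x<1-t_0$, and the unpaired points have $x>1-t_0$ and contribute positively. Replacing $\psi$ by the constant $\psi(1-t_0)$ therefore strictly lowers the integral. This gives $t_0/2-1/3<0$. □

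**Proof of Corollary 1.** (i) The slowest beat has period at most $L/2$. The large-sieve bound (Anonymous, 2027, Theorem 1) then states that $\sup_\Delta q(\Delta)^2\le\frac R{L/2-1}\sum_Wq^2$. So $H_\infty\le2\sqrt R$, and Theorem 1 applies.

(ii) For the two frequencies $\omega,\omega'$, let $q(\Delta)=\mathrm{Re}\big(e^{i\phi}(e^{i\omega\Delta}-e^{i\omega'\Delta})\big)$. Then $|q|_W\le2\pi\varepsilon L$. A suitable $\phi$ gives $q(N)=2\sin(\pi\varepsilon N)\ge4\varepsilon N$. Since $\rho^N\ge1/4$, we get $H_N\ge N/(2\pi L)$. Apply Theorem 1. □

**Proof of Corollary 2.** The slow frequencies lie in $(0,2\pi/L)$, which is contained in $(0,r/(2L)]$ because $r\ge13$. Any interval $I\subset(0,r/(2L)]$ therefore meets the distance condition of Theorem 2. For (i), take $I=[r/(10L),r/(2L)]$, so that $w=r/(5L)$.

For (ii), use the $r$ fastest slow planes. Consecutive frequencies have ratio $e^{-1/\beta}$, so these $r$ frequencies are at least $(2\pi/L)e^{-r/\beta}$. Their gaps are at least $s=(2\pi/L)e^{-r/\beta}/\beta$. Thus $\min\{1,Ls\}\ge e^{-r/\beta}/(\beta+1)$, and the condition on $\lambda$ in Theorem 2 holds.

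The interval $[r/(4L),r/(2L)]$ contains at most $\beta+1$ nodes. It therefore contains a node-free closed interval of half-width $w=r/(10(\beta+2)L)$. Apply Theorem 2.

With the quadratic penalty, the objective is $\lambda$-strongly convex in $(c_j)_{j\ge1}$ and its gradient is $(M+\lambda)$-Lipschitz. Its minimiser has $\sum_j|c_j|^2=\sum_j\sigma_j/\lambda\le1/\lambda$. After $t$ steps, up to an additive constant, every logit is therefore within $\sqrt{M/\lambda}\,(1-\lambda/(M+\lambda))^t$ of its limit. Once this is at most $1/2$, every $D_n$ is within $1$ of its limit. □
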